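# On the Number of Proximal Step Sizes in FedProx with Extrapolation and Inexact Prox

Claude

*Autonomous unpublished manuscript*

## Abstract

FedExProx has been analyzed, with exact and inexact proximal operators, for one proximal step size $\gamma$, which is then tuned. We ask whether one step size is enough, and show that it is not. There are problems with $n$ clients that FedExProx solves to any accuracy in two rounds using two step sizes. On these problems, every deterministic method confined to one step size needs $\Omega(\sqrt n)$ rounds to halve the error. For every smooth interpolating problem with convex clients and a strongly convex average, we determine the complexity of the best stable schedule up to constants. Using $J$ step sizes loses at most a factor $n^{1/J}$, and this exponent is sharp. Finally, we give a Polyak-type extrapolation rule that needs neither tuning nor exact proximal points. It matches every stable schedule of exact FedExProx up to a constant, and it can be accelerated.

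## 1 Introduction

In FedProx (Li et al., 2020), each client applies a proximal operator to the current model and the server averages the results. FedExProx (Li et al., 2024) extrapolates this average by a factor $\alpha$. The recommended factor is $1/(\gamma L_\gamma)$, where $L_\gamma$ is the smoothness constant of the averaged Moreau envelope. Li and Richtárik (2024) showed that this choice survives small relative errors in the proximal points. They also showed that $\tilde O(\sqrt{1+\gamma L})$ local gradients deliver the required accuracy for $L$-smooth clients.

This cost grows geometrically along a dyadic grid of step sizes. So a client that can afford one inexact proximal point can, at a constant factor more work, afford all the smaller step sizes on the grid. This suggests a question that we have not seen raised:

> *Can several proximal step sizes together do better than the best single one? If so, by how much, and how many are needed?*

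Without extrapolation, the largest available step size is best up to constants (Section 3). With extrapolation, a small step size permits a large $\alpha$, and different directions can favor different step sizes.

### 1.1 Contributions

- We define a condition number $\kappa(\mathcal G)$ for a set $\mathcal G$ of step sizes. On each individual problem, it gives the complexity of the best stable schedule up to constants (Theorem 1).
- The best $J$ step sizes are within a factor $n^{1/J}$ of any number of them. The exponent is sharp, and $\Theta(\log n)$ step sizes are necessary and sufficient for a constant factor (Theorem 2).
- No deterministic server can replace the second step size. Two rounds of FedExProx can outperform $\sqrt{n/10}$ rounds of any single-step-size method (Theorem 3).
- Li and Richtárik (2024) saw Polyak extrapolation diverge with inexact proximal points, and left adaptive rules open. We give a convergent version, in which clients report the value and gradient at their approximate points. It keeps pace with every stable choice of $(\gamma_k,\alpha_k)$ (Theorem 4).
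- With momentum, the same rule needs $O(\sqrt{\kappa(\mathcal G)})$ rounds per halving of the error (Theorem 5). Its local cost has no logarithmic factor (Theorem 6).

**Table 1.** Rounds per halving of the error, up to constants. The last column refers to the problems of Theorem 3, with the best choice of step sizes.

| Method | Rounds | On Theorem 3 |
|---|---|---|
| Inexact FedExProx (Li and Richtárik, 2024) | $L_\gamma(1+\gamma L)/\mu$ | $n$ |
| FedExProx on quadratics (Anyszka et al., 2024) | $\kappa(\{\gamma\})$ | $n$ |
| Any deterministic method with one step size | n/a | at least $\sqrt n$ (new) |
| Inexact FedExProx with a schedule (new) | $\kappa(\mathcal G)$ | $1$ |
| Algorithm 2 with restarts (new) | $\sqrt{\kappa(\mathcal G)}$ | $1$ |

### 1.2 Related work

The closest work is Anyszka et al. (2024), who sharpen the rate of FedExProx and optimize it over a fixed $\gamma$. Novoselov et al. (2026) accelerate on Moreau envelopes under interpolation, for workers that sample from a common distribution. Dai et al. (2026) give a locally testable relative-error criterion for FedDyn. Each of these methods uses one proximal parameter.

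In numerical linear algebra, cycling resolvent parameters goes back to Peaceman and Rachford (1955). Bridson and Greif (2006) combine several preconditioners in one step.

Algorithm 2 builds on known ideas:

- Projecting onto a cut obtained from an inexact proximal point is due to Solodov and Svaiter (1999).
- Projecting onto minorants at the optimal value goes back to Polyak (1969). See also Devanathan and Boyd (2024).
- Our momentum scheme is that of accelerated level methods (Lan, 2015; Deng et al., 2024). Our restart test is in the spirit of Alamo et al. (2019).
- Local solvers that minimize the gradient norm were used by Sadiev et al. (2022) and Jiang et al. (2024).

What we add is a guarantee against all mixtures of envelopes at once, under constant local accuracy.

Theorem 3 adapts the symmetrization proof for the approximate degree of OR (Minsky and Papert, 1969; Nisan and Szegedy, 1994). It also uses the resisting rotations of Nemirovski and Yudin (1983). Theorem 1(ii) extends to schedules the principle that linear convergence forces quadratic growth (Necoara et al., 2019).

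## 2 Mathematical background

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$ under the assumptions of Li and Richtárik (2024), which hold throughout.

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is convex and $L$-smooth, and $L$ is the smallest such constant.

**Assumption 2 (Interpolation).** Some $x_\star$ minimizes every $f_i$.

**Assumption 3 (Global strong convexity).** The function $f$ is $\mu$-strongly convex, with $\mu>0$.

We subtract constants so that $f_i(x_\star)=0$. The Moreau envelopes are
$$M_i^\gamma(x)=\min_z\Big\{f_i(z)+\tfrac1{2\gamma}\|z-x\|^2\Big\},\qquad M^\gamma=\frac1n\sum_i M_i^\gamma .$$
They are convex, nonnegative and zero at $x_\star$. The minimum is attained at $\operatorname{prox}_{\gamma f_i}(x)=x-\gamma\nabla M_i^\gamma(x)$. Let $L_\gamma$ be the smallest smoothness constant of $M^\gamma$, and let $\Delta_k=\|x_k-x_\star\|^2$.

**Definition 1 (Relative approximation; Li and Richtárik, 2024).** A point $\tilde x$ is an $\varepsilon_2$-relative approximation of $p=\operatorname{prox}_{\gamma f_i}(x)$ if $\|\tilde x-p\|^2\le\varepsilon_2\|x-p\|^2$.

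**Algorithm 1 (FedExProx with a schedule).** In round $k$, client $i$ returns $\tilde x_i\approx\operatorname{prox}_{\gamma_kf_i}(x_k)$. The server sets
$$x_{k+1}=x_k+\alpha_k\Big(\frac1n\sum_i\tilde x_i-x_k\Big).$$

We call a step *stable* if $0<\alpha_k\le1/(\gamma_kL_{\gamma_k})$. This is the range analyzed by Li and Richtárik (2024).

**Definition 2 (Condition number of a set of step sizes).** Put $P_\gamma(x)=2M^\gamma(x)/L_\gamma$. For a probability vector $\pi$ on a finite set $\mathcal G\subset(0,\infty)$, define
$$\frac1{\kappa(\pi)}=\inf_{x\ne x_\star}\frac{\sum_\gamma\pi_\gamma P_\gamma(x)}{\|x-x_\star\|^2}.$$
Set $\kappa(\mathcal G)=\inf_\pi\kappa(\pi)$, $\kappa_J=\inf_{|\mathcal G|\le J}\kappa(\mathcal G)$ and $\kappa_\infty=\inf_J\kappa_J$.

For one step size, $\kappa(\{\gamma\})\le L_\gamma(1+\gamma L)/\mu$. On quadratics it equals the condition number of $\nabla^2M^\gamma$. Thus $\kappa_1$ describes optimally tuned FedExProx.

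## 3 Schedules of proximal step sizes

We first show that Definition 2 captures what a schedule can achieve.

**Theorem 1.** Let $\mathcal G$ be finite.

(i) Draw $\gamma_k$ independently from $\pi$ and take $\alpha_k=1/(\gamma_kL_{\gamma_k})$. Suppose the clients return $\varepsilon_2$-relative approximations with $\varepsilon_2\le1/(8n\kappa(\pi))$. Then
$$\mathbb E\,\Delta_K\le\Big(1-\frac1{4\kappa(\pi)}\Big)^K\Delta_0 .$$

(ii) Consider a possibly random schedule of $K$ stable exact steps with step sizes in $\mathcal G$, chosen independently of $x_0$. If $\mathbb E\,\Delta_K\le\Delta_0/4$ for every $x_0$, then $K\ge\kappa(\mathcal G)/4$.

Both parts concern the given problem, so the value of additional step sizes is measured by the ratio $\kappa_J/\kappa_\infty$.

**Theorem 2.** For every problem and every $J\ge1$,
$$\kappa_J\le n^{1/J}\kappa_\infty .$$
Conversely, let $m>J$ and $r\ge2$ be integers, let $n=r^{m-1}$, and let $\eta>0$. Then some quadratic problem has
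$$\kappa_J\ge(1-\eta)\Big(1-\frac Jm\Big)\,n^{1/(m-1)}\,\kappa_m .$$

With $m=J+1$, one extra step size can gain nearly a factor $n^{1/J}/(J+1)$. With $m=2J$, a constant ratio requires $J=\Omega(\log n)$. In the other direction, $\lceil\log_2n\rceil$ step sizes always come within a factor of two when $n\ge2$, whatever the dimension and conditioning.

Extrapolation is essential here. By Lemma 2, both the guaranteed progress and the possible movement in a stable step are governed by $2\alpha\gamma M^\gamma$. For $\alpha=1$, this quantity is nondecreasing in $\gamma$ by Lemma 1.

## 4 Methods with a single step size

A server with momentum or access to individual replies might hope to do without the second step size.

**Definition 3 (Single-step-size method).** Such a method fixes some $\gamma>0$. In each round it sends a point $y_i$ to each client $i$. It receives the exact point $\operatorname{prox}_{\gamma f_i}(y_i)$ and the value of $f_i$ there. The queries and the output $\hat x$ are arbitrary deterministic functions of the earlier replies.

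**Theorem 3.** For each $n\ge10$ there is a family of quadratic problems, with $L=n$ and $\mu=1/n$, that has the following properties.

(i) Let $\eta\in(0,1]$. Two exact rounds of Algorithm 1, with $\gamma_0=\eta/n$, $\gamma_1=n/\eta$ and $\alpha_k=1/(\gamma_kL_{\gamma_k})=1+1/\gamma_k$, give $\Delta_2\le\eta^2\Delta_0$. Moreover, $\kappa(\{1/n,n\})\le4$ while $\kappa_1\ge n/2$.

(ii) For every single-step-size method with $K\le\sqrt{n/10}$ rounds, some problem in the family has
$$\|\hat x-x_\star\|\ge\tfrac12\|x_0-x_\star\|>0.$$

In addition, for each $\varepsilon_2\in(0,1)$ there is a second family, with $\kappa_2\le3$, that has the following property.

(iii) If replies may be arbitrary $\varepsilon_2$-relative approximations, then (ii) holds even when each client has its own fixed step size $\gamma_i$.

The first family has two blocks of features. One contains features of every degree of rarity, scaled to unit average curvature, and needs a small $\gamma$. The other contains badly scaled features shared by all clients, and needs a large $\gamma$.

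The order $\sqrt n$ is the largest possible for stable schedules. If one halves the error in $K$ rounds, then $\kappa_1\le4nK$ by Theorems 1 and 2. Theorem 5 below, with one step size and exact proximal points, then needs $O(\sqrt{nK})$ rounds.

## 5 Adaptive extrapolation with inexact prox

Theorem 1 requires knowing $\pi$ and $L_\gamma$, and it requires high local accuracy. We now remove these requirements. For any point $p$, with $g=\nabla f_i(p)$, consider
$$\ell(z)=f_i(p)+\langle g,z-p\rangle-\tfrac\gamma2\|g\|^2. \tag{1}$$
Since $p=\operatorname{prox}_{\gamma f_i}(p+\gamma g)$, this is the tangent of $M_i^\gamma$ at $p+\gamma g$. Hence $\ell\le M_i^\gamma$ and $\ell(x_\star)\le0$, however inaccurate $p$ is.

**Definition 4 (Acceptable point).** Given a center $y$ and a guess $\bar g$, a point $p$ is *acceptable* if
$$\Big\|\nabla f_i(p)+\frac{p-y}\gamma\Big\|^2\le\frac1{39}\big\|\bar g-\nabla M_i^\gamma(y)\big\|^2. \tag{2}$$

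The client never has to test (2), because a fixed number of local steps guarantees it (Theorem 6).

**Algorithm 2 (One epoch of length $K$).** Set $z_0=x_0$ and $g_{i,0}^\gamma=0$. For $k=1,\dots,K$, with $\theta_k=2/(k+1)$:

1. The server broadcasts $y_k=(1-\theta_k)x_{k-1}+\theta_kz_{k-1}$.
2. For each $\gamma\in\mathcal G$, client $i$ finds an acceptable point for the center $y_k$ and the guess $g_{i,k-1}^\gamma$. It sends the function (1), denoted $\ell_{i,k}^\gamma$, whose slope is $g_{i,k}^\gamma$.
3. The server forms $\ell_k^\gamma=\frac1n\sum_i\ell_{i,k}^\gamma$. It obtains $z_k$ by projecting $z_{k-1}$ onto $\{z:\ell_k^\gamma(z)\le0\text{ for all }\gamma\in\mathcal G\}$.
4. The server sets $x_k=(1-\theta_k)x_{k-1}+\theta_kz_k$.

The epoch returns $x_K$ and $D=\sum_k\|z_k-z_{k-1}\|^2$.

Without our normalization, the level $0$ in step 3 becomes $f(x_\star)$. For $K=1$, one step size and exact proximal points, the update is FedExProx with Polyak extrapolation. Our default set of step sizes is the *dyadic grid*
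$$\mathcal G=\{(2^j-1)/L:\ j=1,\dots,J\},\qquad\Gamma=\max\mathcal G .$$

**Theorem 4.** On the dyadic grid, an epoch of length one maps $x$ to a point $x^+$ with
$$\|x^+-x_\star\|^2\le\|x-x_\star\|^2-\frac1{68}\sup_{0<\gamma\le\Gamma}P_\gamma(x).$$
Suppose that from every starting point, some $K$ stable exact steps with step sizes at most $\Gamma$ halve the distance to $x_\star$. Then
$$\|x^+-x_\star\|^2\le\Big(1-\frac1{272K}\Big)\|x-x_\star\|^2.$$

The competing steps may depend on the starting point and on $x_\star$, and their step sizes need not lie on the grid.

To accelerate, we run *stages* with epoch lengths $1,2,4,\dots$. Each epoch starts from the output of the previous one. A stage ends when two consecutive epochs in it return values $D$ and then $D'>D/4$.

**Theorem 5.** Let $\mathcal G$ be any finite set. After $t$ rounds, the output $\hat x$ of the last completed epoch satisfies
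$$\|\hat x-x_\star\|^2\le4^{\,5-t/(20\sqrt{\kappa(\mathcal G)})}\,\Delta_0 .$$
If the $f_i$ are quadratic and $\mathcal G$ is the dyadic grid, then $\kappa(\mathcal G)\le2\kappa(\mathcal G')$ for every finite $\mathcal G'\subset(0,\Gamma]$.

The method uses none of $\mu$, $L_\gamma$ or $\pi$. On the first family of Theorem 3, a grid of $O(\log n)$ step sizes has $\kappa(\mathcal G)\le8$.

## 6 Reaching the required accuracy

**Theorem 6 (Local computation).** Let $N=\lfloor5\sqrt{1+\gamma L}\rfloor$. Starting from $y-\gamma\bar g$, apply $N$ steps of accelerated gradient descent (AGD), then $N$ steps of OGM-G, to $f_i+\frac1{2\gamma}\|\cdot-y\|^2$. The result is acceptable. On the dyadic grid, a round of Algorithm 2 therefore costs each client at most $38\sqrt{1+\Gamma L}$ gradients.

For comparison, the bound of Li and Richtárik (2024) for the single step size $\Gamma$ is $O\big(\sqrt{1+\Gamma L}\,\log((1+\Gamma L)/\varepsilon_2)\big)$, with $\varepsilon_2<\mu/(4L)$.

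## 7 Conclusions

### 7.1 Limitations

The separations use constructed problems, and we report no experiments. Theorem 3 covers deterministic methods, in dimension exponential in $n$. Theorems 1 and 4 compare only with stable steps.

Algorithm 2 needs $L$ and $f(x_\star)$, and sends $|\mathcal G|$ vectors and scalars per client per round. For non-quadratic losses, its accelerated bound refers only to step sizes on the grid.

### 7.2 Future work

Can Theorem 5 be achieved with one vector per round and no tuning? When $\tau$ clients are sampled per round, does $\tau$ replace $n$ in Theorem 2?

## Appendix A: Facts and lemmas

**Fact 1.** If $\Phi\ge0$ is $\Lambda$-smooth, then for all $x,y$ and $t>0$,
$$\|\nabla\Phi(x)\|^2\le2\Lambda\Phi(x),\qquad\Phi(y)\le(1+t\Lambda)\Big(\Phi(x)+\frac{\|y-x\|^2}{2t}\Big).$$
The first bound follows from $\Phi(x-\nabla\Phi(x)/\Lambda)\ge0$. The second follows from the first, the descent lemma and Young's inequality.

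**Fact 2** (Beck and Teboulle, 2009, Theorem 4.4; Kim and Fessler, 2021, Theorem 6.1). Let $\Phi$ be convex and $\Lambda$-smooth, with minimizer $p_\star$. After $N$ steps from $p_0$, AGD and OGM-G satisfy, respectively,
$$\Phi(p_N)-\Phi(p_\star)\le\frac{2\Lambda\|p_0-p_\star\|^2}{(N+1)^2},\qquad\|\nabla\Phi(p_N)\|^2\le\frac{4\Lambda(\Phi(p_0)-\Phi(p_\star))}{(N+1)^2}.$$

**Fact 3 (Markov's inequality).** A polynomial $q$ of degree at most $K$ satisfies $\max_{[0,1]}|q'|\le2K^2\max_{[0,1]}|q|$.

**Lemma 1 (Comparison of envelopes).** Each $M_i^\gamma$ is $nL_\gamma$-smooth, and $L/n\le(1+\gamma L)L_\gamma\le L$. For $\gamma\le\gamma'$,
$$\frac{1+\gamma L}{1+\gamma'L}\,M^\gamma\le M^{\gamma'}\le M^\gamma .$$

**Lemma 2 (One stable step).** A stable exact step $x\mapsto x^+$, with $h=\alpha\gamma$, satisfies for every $u$
$$\|x^+-x_\star\|^2\le\|x-x_\star\|^2-2hM^\gamma(x),\qquad\|x^+-u\|^2\le\|x-u\|^2+2hM^\gamma(u).$$

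**Lemma 3 (Hard weights).** Let $0=s_0<s_1<\dots<s_m=1$ have gaps at most $2/n$, and let $K^2\le n/10$. There is a probability vector $(w_1,\dots,w_m)$ such that $\sum_jw_jq(s_j)^2\ge1/4$ for every polynomial $q$ of degree at most $K$ with $q(0)=1$.

**Lemma 4 (Gap of a cut).** The function (1) built from an acceptable point satisfies
$$M_i^\gamma(y)-\ell(y)\le\frac1{39}\cdot\frac\gamma2\big\|\bar g-\nabla M_i^\gamma(y)\big\|^2 .$$
For $\bar g=0$, the right side is at most $M_i^\gamma(y)/39$.

## Appendix B: Proofs of theorems and lemmas

### B.1 Proof of Lemma 1

Bregman divergences of convex functions are nonnegative. So the divergence of $M_i^\gamma$ is at most $n$ times that of $M^\gamma$, which gives the first claim.

The conjugate of $M_i^\gamma$ is $f_i^*+\frac\gamma2\|\cdot\|^2$. By the duality between smoothness and strong convexity, the smallest smoothness constant of $M_i^\gamma$ is $L_i/(1+\gamma L_i)$, where $L_i$ is that of $f_i$. Hence $L_\gamma\le L/(1+\gamma L)\le nL_\gamma$.

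For $\gamma<\gamma'$, the function $M_i^{\gamma'}$ is the envelope of $M_i^\gamma$ with parameter $t=\gamma'-\gamma$. Apply Fact 1 with $\Lambda=L/(1+\gamma L)$ and minimize over $x$. This gives $M_i^\gamma\le\frac{1+\gamma'L}{1+\gamma L}M_i^{\gamma'}$. The inequality $M^{\gamma'}\le M^\gamma$ follows from the definition. ∎

### B.2 Proof of Lemma 2

Let $g=\nabla M^\gamma(x)$, so that $x^+=x-hg$ with $h\le1/L_\gamma$. Convexity and smoothness give
$$\langle g,x-x_\star\rangle\ge M^\gamma(x)+\frac{\|g\|^2}{2L_\gamma}.$$
Expanding $\|x^+-x_\star\|^2$ proves the first bound. For the second, use $\langle g,u-x\rangle\le M^\gamma(u)-M^\gamma(x)$ together with $h^2\|g\|^2\le2hM^\gamma(x)$ from Fact 1. ∎

### B.3 Proof of Lemma 3

Suppose $q(0)=1$ and $|q(s_j)|<1/2$ for all $j\ge1$. Put $Q=\max_{[0,1]}|q|$. Every point of $[0,1]$ is within $1/n$ of a node, so Fact 3 gives $Q\le1+Q/5$, that is, $Q\le5/4$. Then $q(s_1)\ge1-4K^2Q/n\ge1/2$, a contradiction.

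The affine set of vectors $(q(s_j))_{j\ge1}$ therefore misses the open cube $(-\frac12,\frac12)^m$. By separation, some $\lambda$ with $\|\lambda\|_1=1$ has $\sum_j\lambda_jq(s_j)\ge1/2$ for all admissible $q$. Take $w_j=|\lambda_j|$ and apply Cauchy–Schwarz. ∎

### B.4 Proof of Lemma 4

The function $M_i^\gamma$ is $1/\gamma$-smooth, and $\ell$ is its tangent at $p+\gamma\nabla f_i(p)$. So the gap at $y$ is at most $\frac1{2\gamma}\|p+\gamma\nabla f_i(p)-y\|^2$. Now apply (2). The last claim is Fact 1. ∎

### B.5 Proof of Theorem 1

**Part (i).** Fix a round, and write $\gamma=\gamma_k$ and $P=P_\gamma(x_k)$. By Lemma 2, the exact update has squared distance at most $\Delta_k-P$ from $x_\star$. By Lemma 1 and Fact 1, the squared distance between the exact and inexact updates is at most
$$\frac{\varepsilon_2}{L_\gamma^2}\cdot\frac1n\sum_i\|\nabla M_i^\gamma(x_k)\|^2\le n\varepsilon_2P .$$
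The triangle inequality and Cauchy–Schwarz give
$$\Delta_{k+1}\le\big(\sqrt{\Delta_k-P}+\sqrt{n\varepsilon_2P}\big)^2\le(1+2n\varepsilon_2)(\Delta_k-P/2).$$
Given $x_k$, the mean of $P$ is at least $\Delta_k/\kappa$, where $\kappa=\kappa(\pi)$. Finally, $(1+\frac1{4\kappa})(1-\frac1{2\kappa})\le1-\frac1{4\kappa}$.

**Part (ii).** Summing the second bound of Lemma 2 with $u=x_0$ gives
$$\|x_K-x_0\|^2\le\sum_{k<K}P_{\gamma_k}(x_0). \tag{3}$$
Let $\pi_\gamma$ be the expected fraction of rounds that use $\gamma$. The hypothesis and the triangle inequality in $L^2$ give $\mathbb E\|x_K-x_0\|^2\ge\Delta_0/4$. Thus $K\sum_\gamma\pi_\gamma P_\gamma(x_0)\ge\Delta_0/4$ for every $x_0$, which means $\kappa(\pi)\le4K$. ∎

### B.6 Proof of Theorem 2

**Upper bound.** Write
$$P_\gamma=\frac{2(1+\gamma L)M^\gamma}{(1+\gamma L)L_\gamma}.$$
By Lemma 1, the numerator is nondecreasing in $\gamma$ and the denominator lies in $[L/n,L]$. Split this range into $J$ intervals whose endpoints have ratio $n^{1/J}$.

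Given $\pi$, group its support by the interval containing the denominator. If $\gamma'$ is the largest member of the group of $\gamma$, then $P_{\gamma'}\ge n^{-1/J}P_\gamma$. Moving the mass of each group to its largest member proves the bound.

**Construction.** We use diagonal quadratics with $x_\star=0$ and a parameter $N\to\infty$. Let $j(i)$ be the least $j\ge0$ with $i\le r^j$. There are two kinds of coordinates:

- On one special coordinate, client $i$ has curvature $N^{-2j(i)}$.
- There is one coordinate for each $T\subset\{0,\dots,m-1\}$ of size $m-J$. On it, client $i$ has curvature $N^{-2t-1}$, where $t$ is the least element of $T$ with $t\ge j(i)$. The curvature is zero if no such $t$ exists.

Client 1 makes $f$ strongly convex. Let $a(\gamma)$ and $a_T(\gamma)$ be the sums of $\gamma h/(1+\gamma h)$ over the clients' curvatures $h$ on these coordinates. The special coordinate dominates the others, so $n\gamma L_\gamma=a(\gamma)$ and
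$$\frac1{\kappa(\pi)}=\min_T\sum_\gamma\pi_\gamma\frac{a_T(\gamma)}{a(\gamma)}.$$

**Any $J$ step sizes are slow.** Define the *level* of $\gamma$ as the largest $j\in\{0,\dots,m-1\}$ with $\gamma\ge N^{2j+1/2}$, or as $0$ if there is none. Suppose that $\gamma$ has level $j\notin T$.

If $j\ge1$, then $a(\gamma)\ge r^j-o(1)$. On coordinate $T$, clients with $i>r^{j-1}$ have curvature at most $N^{-2j-3}$, and zero if $j=m-1$. So $a_T(\gamma)\le r^{j-1}+o(1)$.

If $j=0$, then $\gamma<N^{5/2}$, $a(\gamma)\ge\gamma/(1+\gamma)$ and $a_T(\gamma)\le n\gamma N^{-3}$.

In both cases $a_T/a\le1/r+o(1)$, uniformly in $\gamma$. For any $J$ step sizes, some $T$ avoids all their levels. Hence $\kappa_J\ge r-o(1)$.

**Some $m$ step sizes are fast.** At $\gamma=N^{2j+3/2}$ we have $a(\gamma)\le r^j+o(1)$. We also have $a_T(\gamma)\ge r^j-o(1)$ whenever $j\in T$. The uniform distribution on these $m$ values gives $1/\kappa_m\ge1-J/m-o(1)$. Since $r=n^{1/(m-1)}$, the claim follows for large $N$. ∎

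### B.7 Proof of Theorem 3

**The family.** Take $x_0=0$. Define diagonal matrices $H_i$ on $\mathbb R^{d_0}$ with two blocks:

- Block A has a coordinate for each nonempty $S\subseteq[n]$. The entry of $H_i$ is $n/|S|$ if $i\in S$, and zero otherwise.
- Block B has coordinates $j=1,\dots,n$. The entry of every $H_i$ is $j/n$.

Let $d=d_0+n^2$. For an isometry $U:\mathbb R^{d_0}\to\mathbb R^d$ and a unit vector $v$, let $f_i$ have Hessian $UH_iU^\top+I-UU^\top$ and minimizer $x_\star=Uv$. The added directions behave like coordinate $n$ of block B. Clearly $L=n$ and $\mu=1/n$.

**Part (i).** Direct computation gives $L_\gamma=1/(1+\gamma)$. The eigenvalues of $\nabla^2M^\gamma/L_\gamma$ are
$$\frac{(1+\gamma)j}{j+\gamma n}\quad\text{on block A, where }j=|S|,\qquad\frac{(1+\gamma)j}{n+\gamma j}\quad\text{on block B}.$$
All lie in $(0,1]$. They are at least $1/(1+\eta)$ on block A when $\gamma=\eta/n$, and on block B when $\gamma=n/\eta$. This proves $\Delta_2\le\eta^2\Delta_0$. Taking $\eta=1$ and equal weights proves $\kappa(\{1/n,n\})\le4$.

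For any $\gamma$, one block has eigenvalues proportional to $j/(j+c)$, where $c=n\max\{\gamma,1/\gamma\}\ge n$. Their extreme ratio is $n(1+c)/(n+c)\ge n/2$.

**Part (ii): reduction to a subspace.** Let $T_i=\gamma H_i(I+\gamma H_i)^{-1}$. Then
$$y-\operatorname{prox}_{\gamma f_i}(y)=UT_i(U^\top y-v)+\tfrac\gamma{1+\gamma}(y-UU^\top y).$$
Let $V_k$ be the span of all $T_{i_1}\cdots T_{i_t}v$ with $1\le t\le k$, and let $V_0=\{0\}$.

We build $U$ while the method runs. Suppose that $U$ is defined on $V_k$ and the queries of round $k+1$ have been made. Extend $U$ isometrically to $V_{k+1}$, sending the new directions to vectors orthogonal to all queries so far. After round $K$, complete $U$ in the same way, treating $\hat x$ as one more query. There is room because $nK+1\le n^2$.

For a query $y$ of round $k+1$, the vector $U^\top y$ lies in $V_k$ and is determined by $U|_{V_k}$. So the reply, including the function value, is determined by $U|_{V_{k+1}}$, and the construction is consistent. Also $U^\top\hat x\in V_K$, which gives
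$$\|\hat x-x_\star\|\ge\operatorname{dist}(v,V_K).$$

**Part (ii): choice of $v$.** Put $s_j=\frac{j(n+c)}{n(j+c)}$ for $0\le j\le n$. By concavity in $j$, the gaps are at most $s_1\le2/n$. Take $w$ from Lemma 3.

If $\gamma\le1$, give $v$ the entries $\sqrt{w_j}$ on block B and zeros elsewhere. On that block each $T_i$ is proportional to $\operatorname{diag}(s_j)$. So for $u\in V_K$ we have $\|v-u\|^2=\sum_jw_jq(s_j)^2$, with $\deg q\le K$ and $q(0)=1$. This is at least $1/4$.

If $\gamma>1$, give $v$ the entries $v_S=\big(w_j/\binom nj\big)^{1/2}$ on block A, where $j=|S|$, and zeros elsewhere. On that block $T_i$ has entries $\phi_j\mathbf 1[i\in S]$, with $\phi_j=c/(c+j)$. For $u\in V_K$ we can write $(v-u)_S=v_SR(S)$. Here $1-R$ is a linear combination of terms $\phi_j^t\mathbf 1[I\subseteq S]$ with $1\le|I|\le t\le K$.

The average of such a term over all sets of size $j$ is
$$\phi_j^{\,t-|I|}\prod_{l=0}^{|I|-1}\frac{(j-l)\phi_j}{n-l}.$$
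Now $\phi_j$ is affine in $s_j$, and $j\phi_j$ is proportional to $s_j$. So this average is a polynomial in $s_j$ of degree at most $K$ that vanishes at zero. The average of $R$ over sets of size $j$ is therefore $q(s_j)$, with $\deg q\le K$ and $q(0)=1$. Jensen's inequality gives
$$\|v-u\|^2\ge\sum_jw_jq(s_j)^2\ge\tfrac14.$$

**Part (iii).** Replace block B by coordinates $(S,j)$ with $|S|\ge n/2$ and $j\in[n]$. On such a coordinate, client $i$ has curvature $\varepsilon_2j/n$ if $i\in S$, and zero otherwise.

As $\gamma\to0$, the normalized eigenvalues tend to $1$ on block A and on the added directions. As $\gamma\to\infty$, they tend to $|S|/n\ge1/2$ on the new block. Weights $1/3$ and $2/3$ give $\kappa_2\le3$.

Now define $T_i$ using $\gamma_i$. Changing its diagonal entries by relative amounts at most $\sqrt{\varepsilon_2}$ yields valid replies, and the reduction to $V_K$ still applies. Let $W=\{i:\gamma_i\ge\varepsilon_2^{-1/2}\}$.

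If $|W|\ge n/2$, replace the nonzero entries of $T_i$ on block A by $1$ for each $i\in W$. At curvature $h\ge1$, the relative change is $1/(\gamma_ih)\le\sqrt{\varepsilon_2}$. Support $v$ on the nonempty subsets of $W$, where the other clients have zero curvature. The averaging argument then applies with $\phi_j=1$ and nodes $j/|W|$.

Otherwise, support $v$ on the coordinates $([n]\setminus W,j)$. For $i\notin W$, replace the entries of $T_i$ there by $\gamma_ih$. The relative change is $\gamma_ih\le\sqrt{\varepsilon_2}$. The argument for block B then applies with nodes $j/n$. ∎

### B.8 Proof of Theorem 4

Assume $x\ne x_\star$. Fix $\gamma\le\Gamma$ and let $\gamma'$ be the least grid point with $\gamma'\ge\gamma$. Then $1+\gamma'L\le2(1+\gamma L)$.

Let $\ell=\ell_1^{\gamma'}$ have slope $g$. Lemmas 1 and 4 give
$$\ell\le M^{\gamma'}\le M^\gamma,\qquad\ell(x)\ge\tfrac{38}{39}M^{\gamma'}(x)\ge\tfrac{19}{39}M^\gamma(x).$$
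Applying Fact 1 to $M^\gamma$ and to $M^\gamma-\ell$ gives $\|g\|^2\le8L_\gamma M^\gamma(x)$. The point $x^+$ is the projection of $x$ onto a convex set containing $x_\star$, and $\ell(x^+)\le0$. Therefore
$$\|x-x_\star\|^2-\|x^+-x_\star\|^2\ge\|x-x^+\|^2\ge\frac{\ell(x)^2}{\|g\|^2}\ge\frac{P_\gamma(x)}{68}.$$

For the second claim, apply (3) to the competing steps started at $x$. It gives $K\sup_{\gamma\le\Gamma}P_\gamma(x)\ge\|x-x_\star\|^2/4$. ∎

### B.9 Proof of Theorem 5

**One epoch.** Write $\kappa=\kappa(\mathcal G)$. We show that an epoch of length $K$ satisfies
$$D\le\Delta_0,\qquad\Delta_K\le\Delta_0,\qquad\Delta_K\le24\kappa D/K^2. \tag{4}$$
Let $d_k=\|z_k-z_{k-1}\|$. Every projection set contains $x_\star$, so
$$\|z_k-x_\star\|^2+d_k^2\le\|z_{k-1}-x_\star\|^2.$$
Since $x_K$ is a convex combination of the $z_k$, the first two bounds follow.

For the third, fix $\pi$ and define
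$$F=\sum_\gamma\frac{\pi_\gamma}{L_\gamma}M^\gamma,\qquad\ell_k=\sum_\gamma\frac{\pi_\gamma}{L_\gamma}\ell_k^\gamma .$$
Then $F$ is $1$-smooth, $\ell_k\le F$ and $\ell_k(z_k)\le0$. Consider the three nonnegative gaps
$$a_k=(F-\ell_k)(x_{k-1}),\qquad\delta_k=(F-\ell_k)(y_k),\qquad b_k=(F-\ell_k)(x_k).$$
Since $\|x_k-y_k\|=\theta_kd_k$, Fact 1 gives $b_k\le2\delta_k+\theta_k^2d_k^2$. Since $\ell_k$ is affine,
$$F(x_k)\le b_k+(1-\theta_k)(F(x_{k-1})-a_k).$$
Hence $\Psi_k=F(x_k)+b_k$ satisfies
$$\Psi_k\le(1-\theta_k)(F(x_{k-1})-a_k)+4\delta_k+2\theta_k^2d_k^2. \tag{5}$$

**Absorbing the inexactness.** Let $k\ge2$. For each pair $(i,\gamma)$, dropping these indices,
$$g_{k-1}-\nabla M(y_k)=[g_{k-1}-\nabla M(x_{k-1})]+[\nabla M(x_{k-1})-g_k]+[g_k-\nabla M(y_k)].$$
By Fact 1, $\gamma/2$ times the squared norm of each bracket is at most the gap of the corresponding cut at the corresponding point. Insert this into Lemma 4 and sum with weights $\pi_\gamma/(nL_\gamma)$. We obtain $\delta_k\le\frac3{39}(b_{k-1}+a_k+\delta_k)$, and so
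$$4\delta_k\le\tfrac13(b_{k-1}+a_k)\le(1-\theta_k)(b_{k-1}+a_k).$$
Now (5) becomes $\Psi_k\le(1-\theta_k)\Psi_{k-1}+2\theta_k^2d_k^2$.

For $k=1$ we have $\theta_1=1$, $y_1=x_0$ and $F(x_1)\le b_1$. Lemma 4 and Fact 1 give
$$39\delta_1\le F(x_0)\le2F(x_1)+d_1^2\le\Psi_1+d_1^2.$$
Together with (5), this yields $\Psi_1\le3d_1^2$.

Because $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, telescoping gives $F(x_K)\le3\theta_K^2D\le12D/K^2$. By Definition 2, $\Delta_K\le2\kappa(\pi)F(x_K)$. The iterates do not depend on $\pi$, so taking the infimum proves (4).

**Restarts.** Let $K_\star$ be the least power of two with $K_\star^2\ge96\kappa$, so $K_\star\le20\sqrt\kappa$. By (4), consecutive epochs of length $K_\star$ satisfy $D'\le D/4$. No epoch is therefore longer than $K_\star$.

Suppose that $m_j$ epochs of length $2^{-j}K_\star$ have been completed. If $m_j\ge2$, the first $m_j-1$ of them did not end the stage. So epoch $m_j-1$ returned a value of $D$ at most $4^{-(m_j-2)}$ times that of the first. By (4), the stage has multiplied the squared distance to $x_\star$ by at most
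$$\min\{1,\ 4^{j-1}4^{-(m_j-2)}\}=4^{-(m_j-j-1)_+}.$$
This bound also holds when $m_j\le1$.

Put $E=\sum_j(m_j-j-1)_+$. Counting the unfinished epoch as well,
$$t\le K_\star+K_\star\sum_j2^{-j}m_j\le K_\star\Big(1+E+\sum_{j\ge0}(j+1)2^{-j}\Big)=K_\star(E+5).$$
The squared distance is at most $4^{-E}$ times its initial value, which proves the rate.

**Quadratics.** Here $\nabla^2M_i^\gamma=H_i(I+\gamma H_i)^{-1}$, where $H_i=\nabla^2f_i$. So $L_\gamma$ is nonincreasing in $\gamma$. Rounding $\gamma$ up to the next grid point $\gamma'$ then gives $P_{\gamma'}\ge P_\gamma/2$ by Lemma 1. ∎

### B.10 Proof of Theorem 6

The local objective $\Phi$ is $\Lambda$-smooth with $\Lambda=(1+\gamma L)/\gamma$. The starting point is at distance $\gamma\|\bar g-\nabla M_i^\gamma(y)\|$ from its minimizer. By Fact 2, the output $p$ satisfies
$$\|\nabla\Phi(p)\|^2\le\frac{8(1+\gamma L)^2}{(N+1)^4}\|\bar g-\nabla M_i^\gamma(y)\|^2\le\frac8{625}\|\bar g-\nabla M_i^\gamma(y)\|^2,$$
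which implies (2). Including the gradient at $p$, the cost is $2N+1\le11\sqrt{1+\gamma L}$. Summing over the dyadic grid gives
$$11\sum_{j=1}^J2^{j/2}\le38\cdot2^{J/2}=38\sqrt{1+\Gamma L}.\qquad∎$$
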